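\documentclass[amsmath,amssymb,notitlepage,pra]{revtex4-1}
\usepackage{amsthm,bm,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Maj}{\operatorname{Maj}}
\newcommand{\Odd}{\operatorname{Odd}}
\newcommand{\bth}{\bm\theta}
\newcommand{\cO}{\mathcal O}

\begin{document}
\title{A Computational Threshold for Training Quantum Optimization Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Quantum Approximate Optimization Algorithm (QAOA) is useful only if good angles can be found. We determine up to what depth this is possible when the trainer may read the instance and run any classical or quantum computation. We first prove that training the standard QAOA to constant error is NP-hard for the Maximum Cut problem on unweighted bounded-degree graphs. Under the quantum Exponential Time Hypothesis, training $p$ layers on $n$ qubits takes time $2^{\Theta(p\min\{p,\log n\})}$ from depth $\omega(\sqrt{\log n})$ up to a small power of $n$, whereas depth $\cO(\sqrt{\log n})$ takes polynomial time. Slightly above this threshold, training can fail completely even when the optimization problem is already solved. Assuming the hardness of learning parity with noise, we construct bounded-degree Ising instances on which the best angles satisfy $99\%$ of the clauses, while no efficient trainer reaches $51\%$, even if it is given a near-optimal solution. Finally, under depolarizing noise of strength $q$, the threshold and the complete failure persist with $p$ replaced by $\min\{p,1/q\}$. The proofs show that the $2p$ angles of a noisy QAOA circuit can carry a key of $\Omega(p^2)$ bits, which the graph decodes and computes with.
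\end{abstract}
\maketitle

\section{Introduction}
The Quantum Approximate Optimization Algorithm (QAOA)~\cite{fgg} alternates a problem Hamiltonian and a transverse field $p$ times and then measures a candidate solution. Its performance is usually quoted at the best choice of its $2p$ angles. These angles have to be found, and the cost of finding them is part of the running time. Methods in use include gradient descent, Bayesian optimization, parameter transfer, classical simulation and learned predictors~\cite{guo}.

Song, Wu, Qin, Wen, Wang and Gao~\cite{song} asked over which range of depths the $n$-qubit QAOA can be trained efficiently. Modelling the objective as a sample of a Gaussian process, they obtained guarantees up to depth $\tilde{\cO}(\sqrt{\log n})$. They also suggested that noise may make training easier, and they left lower bounds open. A lower bound for one optimizer would not settle their question. Neither would a bound on objective evaluations, because many methods work directly from the graph. Known NP-hardness results for training~\cite{bk,bgk,koh} cover all algorithms, but they concern circuits whose generators are designed for the reduction. We therefore ask: \emph{at what depth does the standard QAOA become untrainable for every efficient algorithm, how much is lost beyond that depth, and does noise move the boundary?}

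We answer the three parts for bounded-degree instances, under standard complexity assumptions. The boundary lies at depth $\sqrt{\log n}$, already for the Maximum Cut (MaxCut) problem on unweighted graphs. A factor $\omega(\sqrt{\log\log n})$ beyond it, there are Ising instances which the optimally trained circuit solves almost perfectly and on which efficiently found angles do no better than random guessing. This remains true when the trainer is told the solution, so training QAOA can be harder than the problem that QAOA is meant to solve. Noise of strength $q$ moves the boundary only by capping the useful depth at order $1/q$. The upper bounds are elementary, and our contribution is the hardness results.

Section~\ref{sec:qaoa} defines the training problem, and Section~\ref{sec:prog} presents the main construction. Sections~\ref{sec:one} and~\ref{sec:two} treat noiseless and noisy circuits. Section~\ref{sec:disc} compares the results with earlier work. Formal statements and complete proofs are in the appendices.

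\section{Quantum Approximate Optimization Algorithm}\label{sec:qaoa}
An \emph{Ising instance} $G$ consists of a simple graph $(V,E)$ on $n$ vertices and a set $S\subseteq V$. It has $m=|E|+|S|$ clauses of weight one. The problem and mixing Hamiltonians are
\begin{equation}
H_1=\sum_{uv\in E}\frac{1-Z_uZ_v}{2}+\sum_{v\in S}\frac{1-Z_v}{2},\qquad H_2=\sum_{v\in V}X_v .
\end{equation}
It is a \emph{MaxCut instance} if $S=\emptyset$. Its degree is the largest number of clauses containing one variable. We write $\sat(z)$ for the fraction of clauses satisfied by an assignment $z$, and $\cut_J(\sigma)$ for the fraction of the edge weight of a graph $J$ that is cut by $\sigma$.

The circuit of depth $k$ starts in $|+\rangle^{\otimes n}$ and applies the blocks $e^{-i\theta_{j,1}H_1}$ and $e^{-i\theta_{j,2}H_2}$ for $j=1,\dots,k$. After every block, each qubit independently suffers each of the errors $X,Y,Z$ with probability $q\in[0,1/4]$. This is the depolarizing case of the noise model in Refs.~\cite{song,nibp}. Put
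\begin{equation}
F(\bth)=\frac{\langle H_1\rangle_{\bth}}{m},\qquad
F^*=\max_{0\le k\le p}\ \max_{\bth\in[0,2\pi]^{2k}}F(\bth),\qquad
p_*=\min\{p,1/q\}.
\end{equation}
Depth zero is random guessing and gives $F=1/2$. For $q=0$ we have $p_*=p$, and the maximum is attained at $k=p$. Taking disjoint copies of $G$ or adding isolated vertices does not change $F$. We call this padding.

\begin{definition}[Training]
An $\epsilon$-trainer is a classical or quantum algorithm that receives $G,p,q$ and, with probability at least $2/3$, outputs angles of depth at most $p$ with $F(\bth)\ge F^*-\epsilon$.
\end{definition}

When $p$ and $q$ depend on $n$, we assume that they are computable in time $\poly(n)$ and that $p\le\poly(n)$. Each hardness result uses at most one of the following assumptions.

\begin{assumption}[Quantum form of the Exponential Time Hypothesis~\cite{eth}]\label{as:eth}
No bounded-error quantum algorithm decides 3SAT on $N$ variables in time $2^{o(N)}$.
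\end{assumption}

\begin{assumption}[Learning parity with noise]\label{as:lpn}
Fix any $\tau\in(0,1/2)$ and draw a uniform secret $w\in\mathbb F_2^N$. A sample is a classical pair $(x,b)$, where $x\in\mathbb F_2^N$ is uniform and $b$ is $\langle x,w\rangle$ flipped with probability $\tau$. No quantum algorithm running in time $2^{o(N/\log N)}$ distinguishes such samples from uniform pairs with constant advantage for infinitely many $N$.
\end{assumption}

The second assumption says that the exponent of the Blum--Kalai--Wasserman algorithm~\cite{bkw} is optimal up to a constant factor.

\section{Programming QAOA through its Angles}\label{sec:prog}
All our hardness results come from one construction. It takes a graph $J$ in which each vertex $v$ holds a Boolean formula $\Gamma_v$ on a common key $w$. It returns an instance on which suitable angles make QAOA reproduce the cut $\Gamma(w)=(\Gamma_v(w))_v$. There are two versions, and we put
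\begin{equation}
\kappa(x)=x\quad\text{(Ising version)},\qquad \kappa(x)=\frac{8+x}{14}\quad\text{(MaxCut version)}.
\end{equation}

\begin{lemma}[Programming]\label{lem:prog}
For all $\epsilon>0$ and $D\ge2$ there are constants $d,C$ with the following property. Let $J$ be a simple graph with degrees in $[1,D]$ and arbitrarily oriented edges. Let $a,h,\Delta\ge1$, let each $\Gamma_v$ be a fan-in-two formula of depth at most $\Delta$ on $ah$ bits, and put $\ell=a+h+\Delta$. In either version one can construct, in time polynomial in its size, an instance $G$ of degree at most $d$ and size $|V(J)|2^{\cO(\ell)}$ such that:
\begin{enumerate}
\item[(a)] If $C\ell\le p_*$, then $F^*\ge\kappa(\cut_J(\Gamma(w)))-\epsilon$ for every $w\in\{0,1\}^{ah}$.
\item[(b)] There is a randomized decoding of assignments $z$ into cuts $\sigma$ of $J$ with $\sat(z)\le\kappa(\mathbb E\cut_J(\sigma))+\epsilon$. Conversely, each cut $\sigma$ efficiently yields a $z$ with $\sat(z)\ge\kappa(\cut_J(\sigma))-\epsilon$.
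\item[(c)] Each qubit is assigned to a vertex of $J$, and clauses involve only equal or adjacent vertices. The decoded spin $\sigma_v$ reads only qubits assigned to $v$. For fixed parameters, these qubits, their clauses and the decoding rule depend only on $\Gamma_v$ and the oriented edges at $v$.
\end{enumerate}
For $q=0$ the size can be reduced to $|V(J)|\poly(a)2^{\cO(h+\Delta)}$.
\end{lemma}

With $a=h$ and $\Delta=\cO(h)$, the key has $\Omega(p_*^2)$ bits although there are at most $2p$ angles.

\begin{proof}[Proof Sketch]
Small subgraphs attached to the vertices let exact spin echoes address a constant number of vertex types. This suffices to run a layered probabilistic circuit with constant slowdown, and each layer may contain coins of a chosen bias. A gate fed with independent copies of a biased bit transforms the bias by a polynomial. We choose a chaotic polynomial, so that one initial bias determines an arbitrary itinerary of $h$ bits. Noise perturbs the itineraries and couples them, but a topological argument shows that all $2^{ah}$ combinations still occur. Majority gates then spread the values $\Gamma_v(w)$ over many copies of $J$, which carry almost all clauses. Appendix~\ref{app:prog} gives the proof.
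\end{proof}

\section{Main Results I: The trainable depth of the noiseless QAOA circuit}\label{sec:one}
\subsection{Continuity of the Objective Function}
The usual light-cone argument gives an upper bound that needs no statistical model of the landscape.

\begin{lemma}\label{lem:grid}
For degree at most $d\ge2$, depth at most $p$ and any $q$, all partial derivatives of $F$ are at most $2d\min\{n,2d^p\}$ in absolute value. For fixed $d$ and $\epsilon$ there is an $\epsilon$-trainer running in time $\poly(n)2^{\cO(p\min\{p,\log n\})}$.
\end{lemma}

\subsection{Time Complexity of Training}
The trainer in Lemma~\ref{lem:grid} is grid search. Our first theorem says that its exponent is optimal up to a constant factor.

\begin{theorem}[Informal]\label{thm:one}
There are constants $d,\epsilon_0,\mu>0$ such that the following holds for noiseless QAOA on unweighted MaxCut instances of degree at most $d$. Estimating $F^*$ within $\epsilon_0$ is NP-hard, and a polynomial-time $\epsilon_0$-trainer would imply $\mathrm{NP}\subseteq\mathrm{BQP}$. Depth $\cO(\sqrt{\log n})$ can be trained in polynomial time. Under Assumption~\ref{as:eth}, for $\omega(\sqrt{\log n})\le p\le n^\mu$ the time complexity of $\epsilon_0$-training is
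\begin{equation}
2^{\Theta(p\min\{p,\log n\})}.
\end{equation}
\end{theorem}

\begin{proof}[Proof Sketch]
The key is a satisfying assignment of a 3SAT formula, and $\Gamma$ expands it into a probabilistically checkable proof written as a cut of $J$. If the formula is satisfiable, Lemma~\ref{lem:prog}(a) provides good angles. Otherwise Lemma~\ref{lem:prog}(b) excludes them. See Appendix~\ref{app:eth}.
\end{proof}

\subsection{Failure of Training on Solved Instances}
In Theorem~\ref{thm:one}, good cuts are themselves hard to find. The next theorem shows that training has a difficulty of its own, and that the loss can be as large as possible.

\begin{theorem}[Informal]\label{thm:two}
Under Assumption~\ref{as:lpn}, for every $\epsilon>0$ there is $\mu>0$ such that, for
\[
\omega\big(\sqrt{\log n\log\log n}\big)\le p\le\mu\log n,
\]
one can efficiently sample bounded-degree Ising instances with $F^*\ge1-\epsilon$ on which no polynomial-time quantum algorithm finds angles with $F(\bth)\ge1/2+\epsilon$. This holds even if the algorithm is given an assignment satisfying a fraction $1-\epsilon$ of the clauses. For MaxCut, the corresponding approximation ratios are $1-\epsilon$ and $17/18+\epsilon$.
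\end{theorem}

\begin{proof}[Proof Sketch]
Let $J$ be bipartite but locally indistinguishable from a graph with no large cut. Give each vertex a noisy parity sample whose label is the side of that vertex. Angles that encode the secret then recover almost the whole bipartition. If the samples are uniform instead, locality and concentration show that all angles fail. A successful trainer therefore distinguishes the two cases. See Appendix~\ref{app:lpn}.
\end{proof}

The distribution in Theorem~\ref{thm:two} is public. The theorem thus also applies to an efficient Bayesian optimizer that knows the true prior.

\section{Main Results II: The trainable depth of the noisy QAOA circuit}\label{sec:two}
\subsection{Decay of the Objective Function}
Deep noisy circuits approach random guessing~\cite{abin,sfgp}. We use this known fact in the following form.

\begin{lemma}\label{lem:decay}
For degree at most $d$ and angles of depth $k$, we have $|F(\bth)-1/2|\le\sqrt{2d}\,e^{-4qk}$.
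\end{lemma}

\subsection{Threshold in Depth and Noise Strength}
One might expect much weaker noise to help. At $q\approx1/p$, a single light cone can contain exponentially many faults, which could erase the fine structure of the landscape. Lemma~\ref{lem:prog} shows that this structure can survive.

\begin{theorem}[Informal]\label{thm:three}
For fixed degree and error, noisy QAOA can be trained in time $\poly(n)2^{\cO(p_*^2)}$. This is polynomial when
\begin{equation}
\min\{p,1/q\}=\cO\big(\sqrt{\log n}\big).
\end{equation}
Under Assumption~\ref{as:eth}, if $\min\{p,1/q\}=\omega(\sqrt{\log n})$, there is no polynomial-time $\epsilon_0$-trainer for unweighted MaxCut of degree at most $d$. Theorem~\ref{thm:two} also holds with $p_*$ in place of $p$.
\end{theorem}

For deep circuits, the noise strength at which training becomes easy is therefore of order $1/\sqrt{\log n}$. Appendices~\ref{app:eth} and~\ref{app:lpn} prove the noisy and noiseless statements together.

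\section{Discussion}\label{sec:disc}
Earlier work relates to these results in three ways.
\begin{enumerate}
\item \emph{Guarantees for training.} Ref.~\cite{song} reaches depth $\tilde\cO(\sqrt{\log n})$ under Gaussian-process and design assumptions. Sakos et al.~\cite{sakos} give an approximation scheme for a constant number of parameters. Theorem~\ref{thm:one} shows that the scale found in Ref.~\cite{song} is the limit for all algorithms on bounded-degree instances.

\item \emph{Hardness.} Bittel and Kliesch~\cite{bk} proved that variational training is NP-hard, including for alternating circuits with specially constructed Hamiltonians. Later work treats depth minimization~\cite{bgk} and local minima~\cite{koh}. Our reductions choose only the clauses, while the mixer, initial state and observable are the standard ones. Inapproximability of MaxCut limits the end-to-end performance of QAOA~\cite{guo,hadA}, but does not say whether good angles are hard to find or absent. Refs.~\cite{wcsz,hadB} concern exact or exponentially precise evaluation at given angles, and barren plateaus~\cite{nibp,mao} concern gradients. To our knowledge, constant-error hardness of training the standard MaxCut QAOA, the computational threshold, and hardness on solved instances were not known.

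\item \emph{Techniques.} Globally controlled dynamics is known to be universal~\cite{lloyd,werner}. We need in addition constant slowdown on unweighted graphs and tolerance to noise. Our addressing lemma is an exact, bounded-length counterpart of the degree-parity splitting used for Lie algebras in Ref.~\cite{mao}. We also borrow bit extraction from real parameters~\cite{bmm}, restoration by majority~\cite{vn}, the path-crossing approach to chaotic maps~\cite{pz}, parity gadgets~\cite{tssw} and removal of weights~\cite{cst}. Theorem~\ref{thm:two} combines the locality obstruction of Ref.~\cite{fgg2} with ideas from the hardness of learning~\cite{kv,dls}.
\end{enumerate}

\section{Conclusion}
Under the quantum Exponential Time Hypothesis, efficient training of bounded-degree QAOA ends when $\min\{p,1/q\}$ exceeds order $\sqrt{\log n}$. Under the noisy parity assumption, performance at optimal angles slightly beyond that point can be entirely out of reach.

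The results are asymptotic. The instances are engineered and irregular, and their degree is a large constant. Hardness just above the threshold also requires precise angles, since $b$ bits per angle allow only $2^{2bp}$ choices. It remains open whether the same threshold holds for 3-regular graphs, whether the ratio $17/18$ can be lowered to $1/2$, and what happens on random graphs.

\appendix
\section{Related Results}\label{app:known}
\subsection{Poincar\'e--Miranda Theorem}
Let $\Psi_1,\dots,\Psi_a:[0,1]^a\to\mathbb R$ be continuous, with $\Psi_i\le0$ on the face $\phi_i=0$ and $\Psi_i\ge0$ on the face $\phi_i=1$. Then the $\Psi_i$ have a common zero~\cite{kulpa}.

\subsection{Ramanujan Graphs}
Let $D-1\equiv1\pmod4$ be prime and let $s\equiv1\pmod{4(D-1)}$ be prime. Ref.~\cite{lps} constructs explicitly a $D$-regular graph with $s(s^2-1)/2$ vertices, girth at least $2\log_{D-1}s$, and least eigenvalue at least $-2\sqrt{D-1}$. Every cut of this graph therefore has value at most $1/2+\sqrt{D-1}/D$.

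\subsection{Probabilistically Checkable Proofs with a Shallow Prover}
\begin{lemma}\label{lem:pcp}
There are constants $D,\gamma>0$ and a polynomial-time map from 3-CNF formulas $\psi$ on $N$ variables to triples $(J,\beta,\Gamma)$ with the following properties. The graph $J$ is simple with degrees in $[1,D]$, and each $\Gamma_v$ is a formula of depth $\cO(\log(N+1))$. If $w$ satisfies $\psi$, then $\cut_J(\Gamma(w))=\beta$. If $\psi$ is unsatisfiable, every cut has value at most $\beta-\gamma$.
\end{lemma}
\begin{proof}
Dinur's reduction~\cite{dinur} turns the clause--variable constraint graph of $\psi$ into a polynomial-size constraint graph with constant alphabet, perfect completeness and constant gap. It uses $\cO(\log(N+1))$ rounds of three operations, which act on a satisfying assignment as follows. Preprocessing copies each symbol to a cloud of vertices. Powering lists the symbols in a ball of constant size. Composition encodes each symbol and adds auxiliary symbols determined by the two ends of a constraint. Each new symbol is thus an explicit function of constantly many old ones. Preprocess once more to bound the degree, and write each constraint as a constant-size 3-CNF with private auxiliary variables. We obtain a gap 3SAT instance with bounded occurrence, whose satisfying assignment is computed from $w$ in logarithmic depth.

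Next apply standard gadgets, as in Ref.~\cite{py}. An edge, a path of length two and a triangle are cut optimally exactly when they satisfy inequality, equality and not-all-equal, respectively. Create a vertex for each variable. Give each clause private literal vertices $l_1,l_2,l_3$, tied to the variable vertices by equality or inequality. Add private vertices $y,\bar y,f$, the edge $y\bar y$, and the triangles $(l_1,l_2,y)$ and $(\bar y,l_3,f)$. Tie the vertices $f$ together by equalities along a bounded-degree expander. Let $\beta|E(J)|$ be the sum of the optimal values of all gadgets.

A satisfying assignment attains $\beta$ with $f=0$ and $y=\neg(l_1\vee l_2)$. Conversely, a cut that falls short by $k$ edges violates at most $k$ gadgets. By expansion, after a global flip all but $\cO(k)$ of the vertices $f$ equal $0$. The variable vertices then satisfy all but $\cO(k)$ clauses. This gives the gap $\gamma$.
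\end{proof}

\section{Proof of Lemma~\ref{lem:prog}}\label{app:prog}
\subsection{Outline of the Proof Procedure}
Lemma~\ref{lem:echo} obtains selective control from the two global Hamiltonians. Lemma~\ref{lem:step} uses it to run a Boolean network, and Lemma~\ref{lem:fault} controls the effect of faults. Lemma~\ref{lem:key} loads the key, and Lemma~\ref{lem:broad} spreads the outputs. We then attach the copies of $J$. The constants $\eta,r,K,R,\Lambda$ are absolute and are fixed in that order. Equalities between unitaries are up to a global phase.

\subsection{Proof Details: Selective Control}
\begin{lemma}\label{lem:echo}
Partition the vertices of an instance into types $V_1,\dots,V_K$, so that each vertex has an even number of neighbors of its own type. One can attach to each vertex a private \emph{tag} of $\cO(K)$ vertices and edges, depending only on its type and the parity of its number of neighbors, with the following effect. Let $H$ be one of
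\begin{equation}
\sum_{v\in V_i}X_v,\qquad \sum_{uv\in E,\ u\in V_i,\ v\in V_j}Z_uZ_v\quad(i\ne j),\qquad \sum_{v\in S\cap V_i}Z_v .
\end{equation}
Then $e^{-i\alpha H}$, times single-qubit gates on tags, is a product of $\cO_K(1)$ noiseless QAOA layers. Their angles are affine in $\alpha$ and do not depend on the instance.
\end{lemma}
\begin{proof}
The tag of $v\in V_t$ has a path $u_1\cdots u_{2K+3}$, a vertex $v'$, and the triangle $(v,v',u_t)$. If $v$ originally has an odd number of neighbors, also attach to $v$ a pendant path of $K+2$ new vertices. Now let $V,E$ refer to the enlarged graph. Put $V_t'=\{v':v\in V_t\}$. For $j\le K+1$, let $L_j$ contain all vertices $u_j$ and $u_{2K+4-j}$, and the $j$th vertex from the free end of each pendant path. The vertices with an odd number of neighbors are exactly those in $L_1$.

Call a set of vertices or clauses \emph{addressable} if evolution under the corresponding part of $H_2$ or $H_1$ can be implemented exactly, for every time $\alpha$, by boundedly many layers. The two full sets are addressable. So is the difference of two nested addressable sets, since the terms commute. Suppose that $H_+$ and $H_-$ commute, and that a Pauli string $Q$ commutes with $H_+$ and anticommutes with $H_-$. Then
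\begin{equation}\label{eq:echo}
e^{-i\alpha(H_++H_-)/2}\,Q\,e^{i\alpha(H_++H_-)/2}\,Q=e^{-i\alpha H_-}.
\end{equation}
An addressable vertex set $A$ supplies $Q=\prod_{v\in A}X_v$ at time $\pi/2$. An addressable clause set $\mathcal F$ supplies $Q=\prod_{v\in\partial\mathcal F}Z_v$ at time $\pi$, where $\partial\mathcal F$ is the set of variables occurring in an odd number of its clauses. By Eq.~\eqref{eq:echo}, two further sets are addressable: the clauses of $\mathcal F$ with exactly one variable in $A$, and the vertex set $A\cap\partial\mathcal F$.

Taking $A=V$ separates the unary clauses from $E$. Two uses of the first rule give the set $E(A,B)$ of edges between disjoint addressable sets. Let $\Odd(A,B)$ be the vertices of $A$ with an odd number of neighbors in $B$. For disjoint addressable $A,B$, the sets
\[
\Odd(A,B)=A\cap\partial E(A,B),\qquad
\Odd(A,A)=A\cap\partial\big(E\setminus E(A,V\setminus A)\big)
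\]
are addressable.

Start from $L_1=\partial E$. If $L_1,\dots,L_j$ are addressable and $j\le K$, then so is
\[
A_j=\Odd\big(V\setminus(L_1\cup\dots\cup L_j),L_j\big)=L_{j+1}\cup V_j\cup V_j'.
\]
Inside $A_j$, vertices of $L_{j+1}$ have no neighbor, each $v'$ has one, and each $v\in V_j$ has an odd number. Hence $V_j\cup V_j'=\Odd(A_j,A_j)$ and $L_{j+1}$ are addressable. By induction all sets $V_j\cup V_j'$ are addressable, and the first rule gives the required clause sets. The sequence of operations depends only on $K$ and the chosen types.
\end{proof}

\subsection{Proof Details: Running a Network}
A \emph{network} is a layered directed graph. Nodes in layer $0$ are sources and stand for the constant $1$. Every other node $u$ has an ordered list of between $1$ and $r$ distinct inputs in the previous layer, and a Boolean gate $g_u$ with $g_u(0)=0$. Each node feeds at most six nodes. Some nodes in layers $1,\dots,a$ are marked as \emph{coins}. Given $\phi\in[0,1]^a$, put $\lambda_u=\phi_i$ for a coin in layer $i$, and $\lambda_u=1$ for other nodes. Node $u$ is meant to output $1$ with probability $\lambda_ug_u(\text{inputs})$. The network is \emph{robust} if all gates vanish on inputs of Hamming weight at most one.

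Replace each edge by a \emph{wire} of length $\Lambda$, whose internal vertices carry the one-input copy gate. Append a wire of length $\Lambda$, the \emph{tail}, to each node of the last layer, and call its end a \emph{port}. The vertices of the resulting graph are \emph{cells}, and we reserve the word node for the original ones. Let $t_c$ be the layer of cell $c$ in the subdivided graph.

Each cell has two adjacent qubits $y,y'$. Both are also adjacent to the first qubits $b_1,\dots,b_k$ of its input cells. The cell has \emph{value} $0$ or $1$ if $X_y=1$ or $X_y=-1$. All values start at $0$, and $Z_yZ_{y'}$ flips the value of this cell only.

Step $0$ flips the sources. Step $t\ge1$ applies
\begin{equation}\label{eq:gate}
\exp\big(-i\alpha_c\,g_c(\text{input values})\,Z_yZ_{y'}\big)
\end{equation}
to every non-source cell with $t_c\equiv t\pmod2$. Here $\alpha_c=\pi/2$, except that $\alpha_c=\arcsin\sqrt{\phi_{\lceil t/\Lambda\rceil}}$ for coins, with $\phi_i=0$ for $i>a$. The gates of one step commute, because controls and targets lie in layers of opposite parity. The steps continue up to the layer of the ports.

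\begin{lemma}\label{lem:step}
The qubits can be given a bounded number of types so that, after tagging, each step takes at most $R$ QAOA layers, with angles continuous in $\phi$. The number of types and $R$ depend only on $r$.
\end{lemma}
\begin{proof}
Color cell $c$ by $(t_c\bmod4,i,o)$. For nodes, $i=o=0$. On a wire, $i$ is the position of the wire among the inputs of its head, and $o$ is its position among the wires leaving its starting node. On tails, $i=o=1$. Cells at distance one or two then have different colors. The type of a cell records its color, its gate, the colors of its inputs, and whether it is a source, coin or port. Colors and types of qubits also record whether the qubit is first or second in its cell. By Lemma~\ref{lem:echo}, we can rotate all qubits of one type or color, and all edges between two colors.

Expand $g_c=\sum_I\hat g_c(I)\prod_{i\in I}X_{b_i}$. It suffices to rotate about $Z_yZ_{y'}\prod_{i\in I}X_{b_i}$ at all cells of one type. Conjugation by $e^{-i\pi Q/4}$ multiplies a Pauli string that anticommutes with $Q$ by $\pm iQ$. Up to signs, this gives
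\begin{gather}
X_y\xrightarrow{Z_yZ_{y'}}Y_yZ_{y'}\xrightarrow{Z_yZ_b}X_yZ_{y'}Z_b\xrightarrow{X_b}X_yZ_{y'}Y_b\xrightarrow{Z_{y'}Z_b}X_yX_b,\label{eq:c1}\\
X_y\xrightarrow{Z_yZ_{y'}}Y_yZ_{y'}\xrightarrow{X_y}Z_yZ_{y'}.\label{eq:c2}
\end{gather}
Use Eq.~\eqref{eq:c1} for each $b=b_i$ with $i\in I$, and then Eq.~\eqref{eq:c2}. Perform each rotation on the whole corresponding color class or pair of classes. By the coloring property, only the displayed term meets $\{y,y',b_1,\dots,b_k\}$. The resulting unitary therefore conjugates $\sum X_y$, summed over the chosen type, into the required sum of strings, with a common sign. Running through all types and all $I$ takes boundedly many layers, independently of $\Lambda$. Step $0$ is the case $I=\emptyset$.
\end{proof}

Two further types and one readout step are added below, attached only at the ports. Let $K$ and $R$ include them, and set $\Lambda=2R+3$.

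A \emph{fault} is a non-identity Pauli error. Commuting it to the end of its step turns it into a unitary supported within distance $R$ of its location, and determined by that ball and the angles. For a fixed fault pattern, the evolution is thus a sequence of ideal steps and such local unitaries.

The \emph{region} of a node consists of the cells within distance $R+1$ of it, with their tags. Regions are disjoint and have bounded size. A node is \emph{hit} if a fault occurs in its region at any time. Let $\delta$ bound the probability of this event. We use the following observation repeatedly:
\begin{quote}
$(*)$ No fault unitary touches a node that is not hit, or a wire whose two ends are not hit.
\end{quote}
Define recursively that a node is \emph{clean} if it is not hit and at most one of its inputs is not clean. Call $u$ a \emph{tree node} if each of its proper ancestors feeds exactly one node. It is then the root of a tree $\mathcal T(u)$ of ancestors, labelled by gates and coin marks.

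\begin{lemma}\label{lem:fault}
Suppose that $2r^2\delta\le1$, and that the network is robust or $q=0$.
\begin{enumerate}
\item[(i)] A clean node $u$ has value $0$ before step $t_u$.
\item[(ii)] A tree node is clean with probability at least $1-2\delta$. For a fixed fault pattern, the subdivided tree of a clean tree node $u$, with its tags, is unentangled from all other qubits after step $t_u$. Its state depends on no faults outside it.
\item[(iii)] For a tree node, let $x(u)$ be the probability of value $1$ after step $t_u$, conditioned on $u$ being clean. For a fixed noise strength and schedule length, $x(u)$ is a continuous function of $\phi$ that depends only on $\mathcal T(u)$. Sources have $x=1$, and a node with inputs $u_1,\dots,u_k$ satisfies
\begin{equation}\label{eq:rec}
\big|x(u)-\lambda_u\,\bar g_u(x(u_1),\dots,x(u_k))\big|\le3r\delta,
\end{equation}
where $\bar g_u$ is the multilinear extension of $g_u$.
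\end{enumerate}
\end{lemma}
\begin{proof}
(i) Use induction on the layer. The wire from a clean input $u'$ to $u$ is untouched by $(*)$. Its $j$th cell therefore has value $0$ before step $t_{u'}+j$. In every step before $t_u$, all but at most one of the controls of $u$ have value $0$. A robust gate then acts trivially, whatever the state of the remaining control. If $q=0$, all controls have value $0$, and $g_u(0)=0$ suffices.

(ii) The cleanliness of different inputs depends on disjoint regions. By induction, $u$ fails to be clean with probability at most $\delta+\binom r2(2\delta)^2\le2\delta$. The cell $u$ separates its tree from the rest of the graph. If $u$ is clean, each fault unitary lies entirely on one side of it. The only ideal gates joining the two sides are controlled by $u$, and by (i) they act trivially up to step $t_u$. Hence the tree evolves on its own.

(iii) The types and tags inside the tree are determined by $\mathcal T(u)$. Cleanliness is an event about faults inside the tree, intersected with the independent event that the rest of the region of $u$ has no fault. With (ii), this shows that $x(u)$ depends only on $\mathcal T(u)$ and $\phi$. It is continuous because the fault probabilities do not depend on the angles.

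Let $\mathcal E$ be the event that $u$ is not hit and all its inputs are clean. It implies that $u$ is clean, and it has probability at least $1-(2r+1)\delta$. By (ii) and the independence of faults, given $\mathcal E$ the input values after step $t_u-\Lambda$ are independent bits with means $x(u_i)$. Decompose the state according to these values $z$. On branch $z$, the untouched wires carry $z$ forward by one cell per step. Step $t_u$ then gives $u$ the value $1$ with probability $\lambda_ug_u(z)$. The branches do not interfere, because the last cells of the wires still hold $z$. Averaging over $z$ and removing the conditioning on $\mathcal E$ proves Eq.~\eqref{eq:rec}.
\end{proof}

\subsection{Proof Details: Loading the Key}
Put $\eta=1/100$, $I_0=[\eta,3\eta]$ and $I_1=[1-3\eta,1-\eta]$. Let $g_*$ be the gate on $r$ inputs that outputs $1$ exactly when the fraction of ones lies in $[2\eta,1-2\eta]$. Put $f(x)=\bar g_*(x,\dots,x)$. By the law of large numbers we can fix $r\ge100$ such that
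\begin{equation}\label{eq:shoe}
f(\eta),\ f(1-\eta)\le\eta/2,\qquad f(3\eta),\ f(1-3\eta)\ge1-\eta/2 .
\end{equation}
From now on assume $2r^2\delta\le1$ and $3r\delta\le\eta/2$. We write $x(\mathcal T)$ for the quantity $x$ at the root of any tree $\mathcal T$, and say that $\mathcal T$ \emph{represents} the bit $b$ if $|x(\mathcal T)-b|\le3\eta$.

By Eq.~\eqref{eq:rec}, the majority of three copies of a tree representing $b$ has error at most $27\eta^2+\eta/2\le\eta$. This delays a represented bit by one layer. In particular, there is a tree $\mathbf 1_i$ of height $i$ that represents $1$.

For $i\in[a]$, let $\mathcal C_{i,0}$ be a coin whose gate is the majority of three copies of $\mathbf 1_{i-1}$. For $0<j<h$, let $\mathcal C_{i,j}$ apply $g_*$ to $r$ copies of $\mathcal C_{i,j-1}$. Write $x_{i,j}(\phi)=x(\mathcal C_{i,j})$. Because of faults, this may depend on all coordinates of $\phi$.

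\begin{lemma}\label{lem:key}
For every key $w=(w_{ij})$, with $i\in[a]$ and $0\le j<h$, there is $\phi\in[0,1]^a$ such that $x_{i,j}(\phi)\in I_{w_{ij}}$ for all $i,j$. In particular, $\mathcal C_{i,j}$ represents $w_{ij}$.
\end{lemma}
\begin{proof}
Let $\Omega_i$ be the closed set of $\phi$ satisfying the conditions with first index $i$. We claim that $\Omega_i$ meets every path from the face $\phi_i=0$ to the face $\phi_i=1$.

By Eq.~\eqref{eq:rec}, $x_{i,0}\le\eta$ at one end of the path and $x_{i,0}\ge1-\eta$ at the other. Suppose that $x_{i,j}$ has this property on some subpath. By continuity there is a smaller subpath on which $x_{i,j}$ stays in $I_{w_{ij}}$ and runs from one endpoint of that interval to the other. We have $|x_{i,j+1}-f(x_{i,j})|\le\eta/2$. By Eq.~\eqref{eq:shoe}, $x_{i,j+1}$ is at most $\eta$ at one end of the smaller subpath and at least $1-\eta$ at the other. After $h$ rounds we have a subpath inside $\Omega_i$, which proves the claim.

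The components of $[0,1]^a\setminus\Omega_i$ are relatively open and path connected, so none meets both faces. Let $\Psi_i(\phi)=-\operatorname{dist}(\phi,\Omega_i)$ on the components that meet the face $\phi_i=0$, and $\Psi_i(\phi)=\operatorname{dist}(\phi,\Omega_i)$ elsewhere. These functions are continuous and satisfy the Poincar\'e--Miranda sign conditions. Their common zero lies in every $\Omega_i$.
\end{proof}

Delay all key bits to layer $a+h$, and write $\Gamma_v$ as a complete binary formula of depth $\Delta$. Replace each of its gates $g$, with input trees $A$ and $B$, by the nine-input gate
\begin{equation}
g\big(\Maj(A,A,A),\Maj(B,B,B)\big)\wedge\Maj(\mathbf 1,\mathbf 1,\mathbf 1),
\end{equation}
using a separate copy of a tree for each argument. The error is at most $81\eta^2+\eta/2\le3\eta$. We obtain a robust tree $\mathcal T_v$ of height $\ell$, independent of $w$, which represents $\Gamma_v(w)$ for the $\phi$ of Lemma~\ref{lem:key}. It has at most $\Sigma=r^{\ell+1}$ nodes.

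If $q=0$, take $\delta=0$ and use paths of copy gates for the delays and for the trees $\mathbf 1_i$. Then we may take $\Sigma=3(\ell+1)r^{h+\Delta}$.

\subsection{Proof Details: Spreading the Outputs}
Let $L=\lceil\log_2\Sigma\rceil+\lceil\log_2(8/\epsilon)\rceil$, where we may assume $\epsilon\le1$. For each $v\in V(J)$, take $3^L$ copies of $\mathcal T_v$ and call their roots level $0$. Add levels $1,\dots,L$ of majority gates, with level $i$ indexed by $[3]^{L-i}\times[6]^i$. For $s\in[3]^{L-i-1}$, $t\in[6]^i$ and $j\in[6]$, node $(s,tj)$ has inputs $(s1,t),(s2,t),(s3,t)$. This network has $W=6^L$ outputs and at most $3^L\Sigma+2W\le3W$ nodes.

Fix $\phi$ from Lemma~\ref{lem:key}. For each fault pattern, decompose the state after step $\Lambda\ell$ according to the values of the clean roots. Give each branch its squared norm as probability. Call a root \emph{right} if it is clean and has value $\Gamma_v(w)$. Call a higher node right if it is not hit and at least two of its inputs are right.

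\begin{lemma}\label{lem:broad}
On a branch where $u$ is right, $u$ has value $0$ before step $t_u$ and value $\Gamma_v(w)$ just after it. Each output is right with probability at least $1-2\delta-4^{-L}$.
\end{lemma}
\begin{proof}
Right nodes are clean, so Lemma~\ref{lem:fault}(i) gives the value $0$. By induction and $(*)$, two of the three controls at step $t_u$ have value $\Gamma_v(w)$, which determines the majority.

Let $e_i$ bound the probability that a node of level $i$ is not right. By Lemma~\ref{lem:fault}(ii), the roots are right independently of each other and of the hits at higher levels. Moreover, $e_0\le3\eta+2\delta\le1/12$. The inputs of a node have disjoint sets of ancestors, so $e_{i+1}\le\delta+3e_i^2\le\delta+e_i/4$. Iterating gives the bound.
\end{proof}

The decomposition into branches does not involve a measurement. We use it only as follows. Suppose that a projector $\Pi$ annihilates the evolved state of every branch in some collection. Then the probability of $\Pi$ is at most the total weight of the remaining branches, by linearity and unitarity.

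\subsection{Proof Details: Completing the Instance}
\begin{proof}[Proof of Lemma~\ref{lem:prog}]
\emph{Terminals.} For each $s\in[W]$ we define a copy of an auxiliary weighted graph $P$, whose vertices are qubits called terminals. Let $y_v,y_v'$ be the qubits of the $s$th port of $v$.

In the Ising version, $P$ is $J$ on the terminals $y_v$, and these terminals form the set $S$.

In the MaxCut version, the terminals are the qubits $y_v,y_v'$ and a new qubit $e$ for each oriented edge $uv$ of $J$. In $G$, join $e$ to $y_u,y_u',y_v$. The edge $uv$ contributes to $P$ a unit-weight clique on $y_u,y_u',y_v,y_v'$, and edges of weight two from $e$ to these four terminals. This gadget has total weight $14$. If the four spins sum to $\rho$, its cut weight is
\begin{equation}\label{eq:gadget}
9-\tfrac14(\rho+2z_e)^2 .
\end{equation}
The maximum over $z_e$ is $9$ if $z_{y_u}z_{y_u'}\ne z_{y_v}z_{y_v'}$, and $8$ otherwise. It is always attained at $z_e=-\Maj(z_{y_u},z_{y_u'},z_{y_v})$. In both versions the edge weights of $P$ are integers in $[1,D]$.

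\emph{Removing the weights.} Attach $M$ new qubits, its \emph{twins}, to each terminal. For each edge of $P$ of weight $k$, join the two classes of twins by a fixed bipartite graph with even degrees such that
\begin{equation}
\Big||E(A,B)|-\frac kD|A||B|\Big|\le\xi M^2
\end{equation}
for all subsets $A,B$ of the two classes. For every $\xi>0$ and all large even $M$ such a graph exists: take a random bipartite graph of density $k/D$ on $M/2+M/2$ vertices, and duplicate each vertex. The twins form one new type and the qubits $e$ form another. The parity hypothesis of Lemma~\ref{lem:echo} holds, and adding the tags completes $G$.

Given an assignment $z$, choose a uniform $s\in[W]$ and an independent uniform twin of each terminal. Their spins form a cut $\tilde z$ of $P$. Let $\omega_P$ be the total weight of $P$. There are $WM^2\omega_P(1/D\pm\xi)$ edges between twins, and $z$ cuts $WM^2\omega_P(\mathbb E\cut_P(\tilde z)/D\pm2\xi)$ of them. All other clauses number $\cO(WM\omega_P)$, since each network has $\cO(W)$ cells and $|V(J)|\le2|E(J)|$. Choosing $\xi$ small and then $M$ large gives
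\begin{equation}\label{eq:round}
\big|\sat(z)-\mathbb E\cut_P(\tilde z)\big|\le\epsilon/2\qquad\text{for all }z.
\end{equation}
This fixes the degree bound $d$. The size of $G$ is $\cO(|V(J)|W)$, which gives both size claims.

\emph{Parts (b) and (c).} Decode $\sigma_v=\tilde z_{y_v}$ in the Ising version and $\sigma_v=\tilde z_{y_v}\tilde z_{y_v'}$ in the MaxCut version. Eqs.~\eqref{eq:gadget} and~\eqref{eq:round} give the upper bound in (b). For the converse, choose optimal terminal spins consistent with $\sigma$ and copy them to the twins. For (c), assign each network to its vertex and each $e$ to the first vertex of its edge. Twins and tags follow the qubits to which they are attached.

\emph{Readout.} After the ports are written, perform one more step with three stages.

First, rotate $X_y$ at every port into $Z_y$ in the Ising version, using $X$ and $Z$ rotations. In the MaxCut version, rotate it into $Z_yZ_{y'}$ by Eq.~\eqref{eq:c2}.

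Second, in the MaxCut version apply $\exp(-i\frac\pi4\Maj(Z_1,Z_2,Z_3)Y_e)$ at each $e$, where $1,2,3$ are its three neighboring port qubits. This takes $|+\rangle_e$ to the spin $-\Maj(z_1,z_2,z_3)$. To implement it, write $\Maj=(Z_1+Z_2+Z_3-Z_1Z_2Z_3)/2$. The terms $Z_iY_e$ are conjugates of $Z_iZ_e$ by a rotation about $X_e$. The term $Z_1Z_2Z_3Y_e$ is, up to sign, the conjugate of $X_e$ by the $\pi/4$ rotations on the three edges.

Third, apply $\exp(i\frac\pi4Z_jY_t)$ for each terminal $j$ and each of its twins $t$. This takes $|+\rangle_t$ to the spin of $j$, and is again a conjugated $ZZ$ rotation.

All of these operations act on whole types. Their number does not depend on $D$ or $M$, as was assumed when fixing $R$.

\emph{Part (a).} The circuit has $\Lambda(\ell+L+1)+2$ steps, and so has depth at most $C_1\ell$ for a constant $C_1$. Take $C\ge C_1$. If $C\ell\le p_*$, this depth is allowed. Moreover, a given qubit suffers a fault at some time with probability at most $6qC_1\ell\le6C_1/C$. For large $C$, the requirements on $\delta$ are therefore met.

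Fix $s$ and an edge $uv$ of $J$. Suppose that the two outputs are right, and that no fault occurs within distance $R$ of their tails, of the terminals belonging to $uv$, or of their twins. Then the ports receive $\Gamma_u(w)$ and $\Gamma_v(w)$, and the other qubits just listed are still in $|+\rangle$ before the readout. Readout gates belonging to other edges commute with the $Z$ operators of these terminals. The measured twins thus agree with their terminals. The part of $P$ belonging to $uv$ has cut fraction $\kappa(1)$ if $\Gamma_u(w)\ne\Gamma_v(w)$, and $\kappa(0)$ otherwise.

The number of qubits required to be free of faults depends only on $\epsilon$ and $D$. By Lemma~\ref{lem:broad} and the remark after it, the conclusion fails with probability at most $4\delta+2\cdot4^{-L}+\cO(C_1/C)$. This is at most $\epsilon/2$ for large $C$. Averaging over $s$ and $uv$ and using Eq.~\eqref{eq:round} proves (a).
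\end{proof}

\section{Proofs of Lemmas~\ref{lem:grid} and~\ref{lem:decay}}
\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Evolve one clause backwards through the circuit. Its norm stays at most one. Its support grows by one edge per problem block and is not enlarged by mixers or noise. It is therefore supported on at most $\min\{n,2d^p\}$ qubits. Differentiating in an angle inserts a commutator with $H_1$ or $H_2$. At most $d\min\{n,2d^p\}$ terms meet the support, and each contributes at most $2$. Averaging over clauses proves the derivative bound.

Consequently there is a grid of $2^{\cO(p\min\{p,\log n\})}$ angle vectors, covering all depths up to $p$ and independent of the instance, such that rounding to the grid changes $F$ by at most $\epsilon/3$. Estimate $F$ within $\epsilon/3$ at every grid point by sampling the circuit, and return the best point. By Hoeffding's inequality and a union bound, $\poly(n)$ samples per point suffice.
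\end{proof}

\begin{remark}
Ref.~\cite{song} measures the error in $\langle H_1\rangle=mF$. Our hardness results apply to this stricter requirement as well, and depth $\cO(\sqrt{\log n})$ remains easy. Indeed, by the same support bound, $F$ is a trigonometric polynomial of degree $2^{\cO(p)}$ in $2p$ variables. Its $2^{\cO(p^2)}$ coefficients can be estimated to inverse-polynomial accuracy by a discrete Fourier transform, as in Ref.~\cite{sakos}. Bisection with a decision procedure for the existential theory of the reals~\cite{ren} then maximizes it in time $\poly(n)2^{\cO(p^2)}$.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
Remove the variables that occur in no clause, so that $n\le2m$. Each noise layer multiplies the relative entropy to the maximally mixed state by at most $1-4q$~\cite{abin}. The measured distribution therefore has relative entropy at most $\mathcal D=e^{-8qk}n\ln2$ to the uniform distribution. Under the uniform distribution, $H_1$ has mean $m/2$. By bounded differences, it is sub-Gaussian with variance proxy $\sum_v\deg(v)^2/4\le dm/2$. The variational formula for relative entropy gives
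\[
|\langle H_1\rangle-m/2|\le\sqrt{dm\mathcal D}\le m\sqrt{2d}\,e^{-4qk}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:one} and its Noisy Version}\label{app:eth}
\begin{theorem}[Formal]
For fixed degree and $\epsilon>0$, there is an $\epsilon$-trainer running in time $\poly(n)2^{\cO(p_*\min\{p_*,\log n\})}$. Conversely, there are constants $d,\epsilon_0,\mu>0$ such that the following hold for MaxCut instances of degree at most $d$.
\begin{enumerate}
\item[(i)] Let $q=0$ and let $p\le n$ be part of the input. Estimating $F^*$ within $\epsilon_0$ is NP-hard. A polynomial-time $\epsilon_0$-trainer implies $\mathrm{NP}\subseteq\mathrm{BQP}$.
\item[(ii)] Let $q=0$, $p(n)=\omega(\sqrt{\log n})$, $p(n)\le n^\mu$ and $p(n+1)\le2p(n)$. Under Assumption~\ref{as:eth}, no $\epsilon_0$-trainer runs in time $2^{o(p\min\{p,\log n\})}$.
\item[(iii)] Let $p_*(n)=\omega(\sqrt{\log n})$. Under Assumption~\ref{as:eth}, no $\epsilon_0$-trainer runs in polynomial time.
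\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:decay}, depths above a suitable constant times $1/q$ improve on depth zero by at most $\epsilon/2$. Applying Lemma~\ref{lem:grid} with error $\epsilon/2$ to the smaller depths proves the upper bound.

Let $\psi$ have $N$ variables, and take $(J,\beta,\Gamma)$ from Lemma~\ref{lem:pcp}. Apply the MaxCut version of Lemma~\ref{lem:prog} with error $\epsilon_0=\gamma/140$, with $ah\ge N$ and $\Delta=\cO(\log(N+1))$. If $C\ell\le p_*$, then
\begin{equation}\label{eq:gap}
\psi\text{ satisfiable}\ \Rightarrow\ F^*\ge\kappa(\beta)-\epsilon_0,\qquad
\psi\text{ unsatisfiable}\ \Rightarrow\ F^*\le\kappa(\beta)-9\epsilon_0 .
\end{equation}
An estimate of $F^*$ within $\epsilon_0$ decides $\psi$. So does an $\epsilon_0$-trainer, after the value of its output is estimated on a quantum computer in time $\poly(n)$.

For a small constant $\mu$ and large $n$, this reduction fits within prescribed values of $n,p,q$ in each of two cases.

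(I) Suppose $q=0$, $p\le n^\mu$ and $1\le N\le\mu p\min\{p,\log n\}$. Take $a=\lceil\sqrt\mu\,p\rceil$ and $h=\lceil\sqrt\mu\min\{p,\log n\}\rceil$. Since $1\le\sqrt N\le\sqrt\mu\,p$, we have $\ell=\cO(\sqrt\mu\,p)$, and hence $C\ell\le p$. The noiseless construction has size $\poly(p)2^{\cO(h)}=n^{\cO(\sqrt\mu)}\le n$.

(II) Suppose $1\le N\le\mu\min\{p_*,\log n\}^2$. Take $a=h=\lceil\sqrt N\rceil$. Then $\ell=\cO(\sqrt N)$, so $C\ell\le p_*$, and the size is $2^{\cO(\sqrt N)}\le n$.

In both cases we pad to exactly $n$ vertices.

For (i), use (I) with $p=\lceil N/\mu\rceil$ and $n=p^{\lceil1/\mu\rceil}$. For (ii), given $N$, choose the least $n$ with $\mu p\min\{p,\log n\}\ge N$. The growth conditions give $p\min\{p,\log n\}=\cO(N)$ and $\log n=o(N)$. By (I), the trainer would decide 3SAT in time $2^{o(N)}$. For (iii), choose the least $n$ with $\mu\min\{p_*,\log n\}^2\ge N$. The left side is $\omega(\log n)$, so minimality gives $\log n=o(N)$. By (II), a polynomial-time trainer would again decide 3SAT in time $2^{o(N)}$.
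\end{proof}

\section{Proof of Theorem~\ref{thm:two} and its Noisy Version}\label{app:lpn}
\begin{theorem}[Formal]
Suppose that Assumption~\ref{as:lpn} holds. For every $\epsilon\in(0,1/2)$ there are $d,\mu>0$ with the following property. Let $p_*(n)=\omega(\sqrt{\log n\log\log n})$ and $p_*(n)\le\mu\log n$. In either version, there is a polynomial-time sampler of $n$-qubit instances $G$ of degree at most $d$, together with assignments $z$, such that:
\begin{enumerate}
\item[(i)] $\sat(z)\ge\kappa(1)-\epsilon$, and no assignment exceeds $\kappa(1)+\epsilon$.
\item[(ii)] $F^*\ge\kappa(1)-\epsilon$ with probability $1-o(1)$.
\item[(iii)] No polynomial-time quantum algorithm, given $(G,z)$, outputs with probability $\Omega(1)$ angles of depth at most $p$ with $F(\bth)\ge\kappa(1/2)+\epsilon$.
\end{enumerate}
The pair $(\kappa(1),\kappa(1/2))$ is $(1,1/2)$ for Ising instances and $(18/28,17/28)$ for MaxCut instances.
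\end{theorem}
\begin{proof}
\emph{Construction.} Put $\epsilon_1=\epsilon/10$ and $\tau=\epsilon_1/3$. Fix $D$ as in Appendix~\ref{app:known} with $\sqrt{D-1}/D\le\epsilon_1$. Take $d,C$ from Lemma~\ref{lem:prog} with error $\epsilon_1$. By Lemma~\ref{lem:decay}, there is an integer $k=\Theta(p_*)$ such that any allowed depth above $k$ gives $F\le1/2+\epsilon_1$.

For large $k$, the prime number theorem in arithmetic progressions gives a prime $s\equiv1\pmod{4(D-1)}$ in $[D^{k+3},2D^{k+3}]$. Let $J_0$ be the corresponding Ramanujan graph, with any orientation. Its girth is at least $2k+6$, and all its cuts have value at most $1/2+\epsilon_1$. Let $J$ be its bipartite double cover, with the lifted orientation. The number $\nu$ of vertices of $J$ satisfies $D^{3k}\le\nu\le2^{\cO(k)}$.

Put $a=h=\lfloor p_*/(4C)\rfloor$, $N=a^2$ and $\Delta=\lceil\log_2N\rceil$, so that $C\ell\le p_*$. Draw a secret $w$ and $3\nu$ noisy parity samples. With probability $1-o(1)$, each label occurs at least $\nu/2$ times. Give the vertices on side $b$ of $J$ the vectors $x_v$ of the first $\nu/2$ samples with label $b$. If there are too few, use zero vectors. Apply Lemma~\ref{lem:prog} with $\Gamma_v=\langle x_v,\cdot\rangle$. The size is $2^{\cO(p_*)}\le n$ for small $\mu$, and we pad to $n$. Let $z$ be the assignment obtained from the bipartition. Lemma~\ref{lem:prog}(b) gives (i).

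\emph{Noisy parity samples.} If $w\ne0$, the label of a sample is independent of its noise bit. Hence $\Gamma_v(w)$ is the side of $v$, except with probability $\tau$, independently for all $v$. Since $J$ is regular, $\cut_J(\Gamma(w))\ge1-\epsilon_1$ with probability $1-o(1)$. Lemma~\ref{lem:prog}(a) gives (ii).

\emph{Uniform samples.} Now run the same construction on uniform pairs. Apart from the event of too few samples, the $x_v$ are independent and uniform. Fix angles $\bth$ of depth at most $k$. Let
\[
\Phi_J(\bth;x)=\frac1{|E(J)|}\sum_{uv\in E(J)}\Pr[\sigma_u\ne\sigma_v],
\]
where $\sigma$ is decoded from the measured output of the unpadded circuit. By Lemma~\ref{lem:prog}(c) and the light-cone bound, the term for $uv$ depends only on the oriented ball of radius $k+1$ around $uv$ and the vectors in it. By the girth bound, the covering map sends this ball isomorphically to a ball of $J_0$. Apply the same construction to $J_0$, also with independent uniform vectors. Each edge of $J_0$ has two preimages, so
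\begin{equation}
\mathbb E_x\Phi_J(\bth;x)=\mathbb E_x\Phi_{J_0}(\bth;x)\le1/2+\epsilon_1 .
\end{equation}
The inequality holds because $\Phi_{J_0}$ is the expected value of a random cut of $J_0$.

Changing one $x_v$ affects at most $D^{k+3}$ terms, and so changes $\Phi_J$ by at most $D^{k+3}/\nu$. McDiarmid's inequality gives
\begin{equation}
\Pr_x\big[\Phi_J(\bth;x)>1/2+2\epsilon_1\big]\le\exp\big(-2\epsilon_1^2\nu/D^{2k+6}\big)\le\exp\big(-2\epsilon_1^2D^{k-6}\big).
\end{equation}
By Lemma~\ref{lem:grid}, there is a grid of $2^{\cO(k^2)}$ angle vectors, independent of $x$, to which all angles of depth at most $k$ can be rounded while changing $F$ by at most $\epsilon_1$. Take a union bound over this grid, and use $F\le\kappa(\Phi_J)+\epsilon_1$ from Lemma~\ref{lem:prog}(b). Larger depths are covered by the choice of $k$, because $\kappa(1/2)\ge1/2$. Thus, with probability $1-o(1)$,
\begin{equation}\label{eq:null}
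F^*\le\kappa(1/2)+4\epsilon_1 .
\end{equation}

\emph{The distinguisher.} Suppose that an algorithm violates (iii). Given samples of unknown kind, build $(G,z)$ and run the algorithm. Estimate the value of its angles within $\epsilon_1$, with failure probability $o(1)$. Accept if the estimate is at least $\kappa(1/2)+7\epsilon_1$. Noisy parity samples are accepted with probability $\Omega(1)$. By Eq.~\eqref{eq:null}, uniform samples are accepted with probability $o(1)$.

Finally, $N(n)=\Theta(p_*^2)$ and the hypothesis on $p_*$ give $\log n=o(N(n)/\log N(n))$. On input dimension $N$, use the least $n$ with $N(n)\ge N$, and reject unless equality holds. Equality holds for infinitely many $N$, and the running time is $\poly(n)=2^{o(N/\log N)}$. This contradicts Assumption~\ref{as:lpn}.
\end{proof}

\end{document}
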